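\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\D{\mathcal{D}}
\def\G{\Gamma}
\def\s{\sigma}
\def\a{\alpha}
\def\g{\gamma}
\def\ter{\mathbf{ter}}
\def\Ord{\mathrm{Ord}}
\def\Sep{\mathrm{Sep}}
\def\rest{\!\upharpoonright\!}

\title{Peirce's reduction thesis and the axiom of choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the decomposition of relations on infinite domains by Peirce's bonding requires the axiom of choice. For every bond graph, the statement that all relations of the matching arity on all infinite domains decompose over it is either refutable in ZF, equivalent to choice, strictly intermediate, or provable in ZF. An edge coloring condition decides which. We deduce that, for $n\geq4$, the statement that every $n$-ary relation on an infinite domain has ternarity at most $m$ is equivalent to choice exactly when $n-2\leq m\leq 3n-7$. Peirce's reduction thesis itself is unprovable in ZF, but it holds on all infinite domains of Cohen's first model, and so does not imply even countable choice. The independence results assume that ZF is consistent.
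\end{abstract}

\section*{Introduction}

Peirce's reduction thesis says that all relations can be assembled by relative products from unary, binary and ternary ones, and that the ternary ones cannot be dispensed with \cite{Bur91,Herz}. Its two clauses have very different proofs. Irreducibility is finite combinatorics. Reducibility, on an infinite domain, comes from hypostatic abstraction: one codes the tuples of a relation by elements of the domain and writes
\begin{equation}\label{HA}
R(x_1,\dots,x_n)=\exists t\,[R_1(t,x_1)\land\dots\land R_n(t,x_n)].
\end{equation}
L\"owenheim's reduction of relations \cite{Low} and Sierpi\'nski's reduction of functions \cite{Sier} also rest on coding tuples. Tarski proved that pairs can be coded injectively on all infinite domains only if the axiom of choice (AC) holds \cite{Tar}.

Koshkin \cite{Kosh24} made the thesis quantitative. He defined the ternarity of a relation as the least number of ternaries needed to assemble it, and proved that it equals $n-2$ for non-degenerate $n$-ary relations on infinite domains, although no bound in terms of $n$ holds on finite ones. He traced this contrast to AC, and proposed to study reduction in models of ZF where the powers of a domain do not collapse, such as models with Dedekind finite sets \cite[Section 4]{Kosh24}. His later uniform proof of the thesis also uses choice on infinite domains \cite{Kosh26}. However, Tarski's theorem shows only that a particular method needs choice. A reduction may have many bound variables, none of which codes a tuple. As far as we know, the strength of the thesis and of its refinement has not been investigated before.

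We show that the answer depends on the shape of the reduction, and we find it for every bond graph (Theorem \ref{Class}). Color the free variables red and blue, and try to lead them all to one predicate along paths of their own color. If this can be done for every coloring then the graph decomposes all relations on infinite domains in a certain model without choice. If it cannot, and the graph is connected, then its ability to decompose them all is equivalent to AC. The same condition with $n$ colors describes the graphs that work in ZF alone. The reason for two colors is that any failure of choice produces two kinds of elements, neither of which can code the other, while there is a model in which two kinds are all that one ever needs.

This turns a question about axioms into an extremal problem about subcubic graphs, which we solve exactly. For $n\geq4$, two colors can be routed with $3n-6$ ternaries and no fewer (Theorem \ref{Size}). Hence the supremum of the ternarities of $n$-ary relations on infinite domains is $n-2$ if AC holds, is at least $3n-6$ if it fails, and can be exactly $3n-6$ (Theorem \ref{Threshold}). In particular, Koshkin's refined thesis is equivalent to AC for each single $n\geq4$. So is the statement that five ternaries suffice for every quaternary on an infinite domain, but the statement that six suffice is not.

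The unrefined thesis behaves differently. It is not provable in ZF, where a single domain can carry irreducible relations of all arities (Theorem \ref{Irred}), and it implies choice for well-ordered families of pairs (Theorem \ref{Socks}). Yet it holds throughout Cohen's first model, including on its Dedekind finite domains (Theorem \ref{Cohen}). Thus, the collapse of the powers of the domain is not needed for the thesis to be true.

Our set-theoretic tools have classical sources. The derivation of AC adapts Tarski's device of adjoining a large ordinal to a set. The model with two kinds of elements was studied by Truss \cite{Truss}, and our description of its sets extends his perfect set theorem for its sets of reals. The reduction in Cohen's model uses the continuity lemma of Halpern and L\'evy \cite{HL}. Our routing condition is an edge-disjoint relative of the knitted graphs of Bollob\'as and Thomason \cite{BT}.

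The paper is organized as follows. Section \ref{Prelim} fixes the terminology. Section \ref{route} introduces routable graphs and builds decompositions over them, Section \ref{test} shows that routability is necessary when choice fails, and Section \ref{count} counts the ternaries that it takes. Sections \ref{two} and \ref{irr} supply the models, and Section \ref{class} puts these results together. Section \ref{cohen} treats Cohen's model. Section \ref{func} adds a conditional result on Sierpi\'nski's theorem, and the last section lists some open problems.

\section{Preliminaries}\label{Prelim}

We work in ZF, and assume its consistency in all claims about models and unprovability. A set is {\it infinite} when it is not finite, and {\it Dedekind finite} when $\omega$ does not inject into it. We write $\R$ for $2^\omega$ and $\sqcup$ for disjoint union. The notation $X\leq^*Y$ means that some subset of $Y$ maps onto $X$, and $X=^*Y$ means that $X\leq^*Y\leq^*X$.

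Three standard facts will be used \cite{JechAC}. If $X\leq^*Y$ and $Y$ is well-orderable then so is $X$. An infinite well-orderable set $\Lambda$ is in bijection with the set $\Lambda^{<\omega}$ of its finite sequences. For every set $Y$ there is an infinite ordinal $\kappa$ with $\kappa\not\leq^*Y$.

For relations we follow \cite{Kosh24}. A {\it projoin} of relations on a domain $\D$ is a relation defined from them by conjunction and existential quantification. A {\it bond} is a projoin in which every bound variable occurs in exactly two factors and every free variable in exactly one. It is convenient to describe bonds by their graphs.

\begin{definition}\label{BondDef}
A \textbf{bond graph} $\G$ is a finite multigraph that has, besides its \textbf{internal edges}, $n$ edges $1,\dots,n$ with only one end vertex, called \textbf{loose ends}. Suppose each vertex $v$ is assigned a \textbf{factor} $F_v\subseteq\D^{E(v)}$, where $E(v)$ is the set of edges at $v$. A labeling of all edges by elements of $\D$ is \textbf{admissible} when its restriction to $E(v)$ is in $F_v$ for every $v$. A relation $R\subseteq\D^n$ \textbf{decomposes over} $\G$ when, for some choice of factors, it is the set of restrictions of admissible labelings to the loose ends. Its \textbf{ternarity} $\ter(R)$ is the least number of vertices of degree $3$ in a subcubic graph over which it decomposes, or $\infty$ if there is no such graph.
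\end{definition}

\noindent Subcubic means that all degrees, with loose ends counted, are at most $3$. We allow loops. This does not affect ternarity, since a loop can be absorbed into its factor. A path may begin or end with a loose end, which then counts as one of its edges.

For a set $U$ of vertices, $\partial U$ denotes the set of internal edges with exactly one end in $U$. If two admissible labelings agree on $\partial U$ then we can {\it splice} them: use the first on the edges incident to $U$ and the second on the rest. The result is again admissible.

By {\it the reduction thesis} we mean the statement that every relation on every infinite domain is a projoin of unaries and binaries. It is equivalent to say that every such relation is a bond of unaries, binaries and teridentities $x=y=z$. The conversion between the two forms \cite[Section 6]{Kosh24} is syntactic and uses no choice. Neither does the irreducibility clause, which we therefore leave aside.

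\section{Routable graphs}\label{route}

Hypostatic abstraction gathers all the entries of a tuple into one element. We will gather them into several elements of different kinds, and the following definition says when a graph has room to move these elements around.

\begin{definition}\label{RoutDef}
A bond graph is \textbf{$\boldsymbol{k}$-routable} when every coloring of its loose ends by $k$ colors (not all of which need be used) extends to a coloring of all its edges with the following property: there is a vertex, called the \textbf{root}, to which every loose end is joined by a path of its own color.
\end{definition}

\noindent The root may depend on the coloring. A graph is $1$-routable when its loose ends lie in one component. A graph with $n$ loose ends is $n$-routable when they can be joined to one vertex by edge-disjoint paths. For two colors, which we call red and blue, the root can be ignored.

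\begin{lemma}\label{NoRoot}
A $1$-routable graph is $2$-routable if and only if every red and blue coloring of its loose ends extends to an edge coloring in which any two loose ends of the same color are joined by a path of that color.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, we may assume that both colors occur among the loose ends. Take such an extension, and let $V_r$ and $V_b$ be the sets of vertices reachable from the loose ends by red and by blue paths, respectively. Any vertex in $V_r\cap V_b$ is a root. If there is none, recolor in red a shortest path from $V_r$ to $V_b$. None of its edges has both ends in $V_b$, so the blue paths survive, and its last vertex is a root.
\end{proof}

\begin{example}\label{Square}
Two ternaries joined by an edge form a graph that is not $2$-routable: give each of them one red and one blue loose end. Four ternaries bonded in a square do no better, as one sees by alternating the colors around the square.
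\end{example}

\begin{example}\label{TwoTrees}
Let $n\geq4$. Take two trees with the same $n-1$ leaves, otherwise disjoint, each with $n-3$ inner vertices of degree $3$. Attach a loose end to every leaf, and attach the last loose end to a new vertex subdividing an edge of the first tree. We get a cubic graph with $2(n-3)+(n-1)+1=3n-6$ vertices. It is $2$-routable: give the first tree the color of the last loose end, and the second tree the other color. For $n=4$ the corresponding bond is
$$
\exists s_1,s_2,s_3,t_1,t_2,t_3,u\,\Big[A(s_1,s_2,u)\land B(u,x_4,s_3)\land C(t_1,t_2,t_3)\land\bigwedge_{i=1}^3P_i(s_i,x_i,t_i)\Big].
$$
\end{example}

Call an infinite set $W$ a {\it channel} when $W\times W\leq^*W$. Infinite well-orderable sets are channels, and so is $\R\times K$ for every non-empty well-orderable $K$. If $W$ is a channel then any finite disjoint union of its finite powers is $\leq^*W$.

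\begin{theorem}[\textbf{Routing}]\label{Routing}
If $\D=^*W_1\sqcup\dots\sqcup W_k$, where the $W_j$ are channels, then every $n$-ary relation on $\D$ decomposes over every $k$-routable graph with $n$ loose ends.
\end{theorem}
\begin{proof}
Let $R\subseteq\D^n$, and fix a surjection $f:\bigsqcup_jW_j\to\D$. For each of the finitely many colorings $\s:\{1,\dots,n\}\to\{1,\dots,k\}$ fix an extension $\bar\s$ and a root $v_\s$. A {\it message} is a triple $(\s,j,u)$ with $u\in W_j^{\s^{-1}(j)}$. The set of messages is $\leq^*\bigsqcup_jW_j\leq^*\D$. Fixing a surjection from $\D$ onto this set, we can read the label of each internal edge as a message.

Declare that the labels at a vertex $v$ satisfy $F_v$ when there are a coloring $\s$ and a tuple $w$, with $w_i\in W_{\s(i)}$ for $i=1,\dots,n$, such that:

(a) each internal edge $e$ at $v$ carries the message $(\s,j,w\rest\s^{-1}(j))$, where $j=\bar\s(e)$;

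(b) each loose end $i$ at $v$ has the label $f(w_i)$;

(c) if $v=v_\s$ then $(f(w_1),\dots,f(w_n))\in R$.

\noindent If $x\in R$, choose preimages $w_i$ of the $x_i$ and let $\s$ record their channels. Then (a) and (b) give an admissible labeling that extends $x$.

Conversely, take an admissible labeling that extends $x$, and choose witnesses $(\s^v,w^v)$ at each vertex. By (a), adjacent vertices have the same $\s^v$, so it has a constant value $\s$ on the component of the loose ends. Again by (a), $w^v_i$ is constant along the path of color $\s(i)$ from the loose end $i$ to $v_\s$. Therefore, $x_i=f(w_i^{v_\s})$ for all $i$, and $x\in R$ by (c).
\end{proof}

\section{Domains that cannot be well-ordered}\label{test}

We now show that two colors are unavoidable as soon as choice fails. A single relation of each arity tests all graphs at once. This matters for ternarity, where the graph is allowed to depend on the relation.

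\begin{theorem}[\textbf{Test relation}]\label{Test}
Let $X$ be a set that cannot be well-ordered, let $\kappa$ be an infinite ordinal with $\kappa\not\leq^*\omega\times X^{<\omega}$, and put $\D=X\sqcup\kappa$. Let $Q_n\subseteq\D^n$ consist of the tuples in which all entries from $X$ are equal and all entries from $\kappa$ are equal. Then every graph over which $Q_n$ decomposes is $2$-routable.
\end{theorem}
\begin{proof}
Fix a decomposition of $Q_n$ over $\G$. If the loose ends were in several components we could splice labelings for two different constant tuples from $\kappa$, and get a tuple outside of $Q_n$. So $\G$ is $1$-routable. Suppose that some coloring of the loose ends has no extension as in Lemma \ref{NoRoot}. For $x\in X$ and $\a\in\kappa$, let $Z(x,\a)$ be the set of admissible labelings with $x$ on the red loose ends and $\a$ on the blue ones. It is non-empty.

Say that a vertex set $U$ {\it splits} a color when it carries some, but not all, of the loose ends of that color. Suppose that $z\in Z(x,\a)$ and $z'\in Z(x',\a')$ agree on $\partial U$. Splicing them produces a tuple of $Q_n$. Hence
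\begin{equation}\label{Determ}
x=x'\ \text{ if $U$ splits red},\qquad \a=\a'\ \text{ if $U$ splits blue}.
\end{equation}

Each $z\in Z(x,\a)$ extends our coloring: an edge is red when its label is in $X$, and blue otherwise. By assumption, two loose ends of some color are not joined in that color. Let $U$ be the set of vertices reachable from one of them in that color. Then either

(1) $U$ splits blue and $z$ labels $\partial U$ by elements of $X$, or

(2) $U$ splits red and $z$ labels $\partial U$ by elements of $\kappa$.

\noindent By \eqref{Determ}, the assignment $(U,z\rest\partial U)\mapsto\a$, taken over all instances of (1), is a function. Its domain injects into $\omega\times X^{<\omega}$, so it omits some $\a_0\in\kappa$. Hence, for every $x\in X$, the labelings in $Z(x,\a_0)$ fall under (2). By \eqref{Determ} again, the assignment $(U,z\rest\partial U)\mapsto x$, taken over all instances of (2), is a function, and we have just seen that it is onto $X$. Its domain injects into $\omega\times\kappa^{<\omega}$, so $X$ is well-orderable, a contradiction.
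\end{proof}

\noindent The argument with constant tuples also shows that $Q_n$ is non-degenerate, that is, not a Cartesian product over a partition of its positions.

\section{Counting ternaries}\label{count}

In this section, which is purely finite, we prove that Example \ref{TwoTrees} is optimal. The idea is that a region with many loose ends and few vertices can be colored so as to dictate the color of an edge leaving it. Two such regions next to each other then make incompatible demands.

\begin{definition}
A \textbf{piece} is a connected bond graph with all degrees equal to $3$, whose loose ends are divided into \textbf{terminals} and \textbf{exits}. If it has $t$ terminals, $b$ exits and $m$ vertices then its \textbf{excess} is $h=3t-b-m$. A red and blue edge coloring \textbf{drains} the piece when every terminal is joined to an exit by a path of its own color.
\end{definition}

\noindent If a piece has $q$ internal edges then $3m=2q+t+b$ and $q\geq m-1$. It follows that $h$ is even and $h\leq2(t-b)+2$. In particular,
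\begin{equation}\label{tb}
h\geq4\quad\text{implies}\quad t>b.
\end{equation}

We will repeatedly use the following {\it deletion step}. Suppose that a piece with $h\geq4$ has a vertex $o$ with an exit and no terminal. There are other vertices since $t>0$, so $o$ has no loop and has one or two internal edges. Delete $o$ with its exits, and turn its internal edges into exits. This lowers $m$ by $1$ and raises $b$ by at most $1$, so the excesses of the one or two resulting pieces add up to at least $4$. Therefore, either one of them has excess at least $4$, or there are two of them, both of excess $2$. In the latter case the edges at $o$ are one exit $\varepsilon$ and two edges $e_1,e_2$ leading to the two pieces.

\begin{lemma}\label{Drain}
Let $P$ be a piece.

\noindent\textup{(i)} If $h(P)\geq4$ then some coloring of the terminals has no draining extension.

\noindent\textup{(ii)} If $h(P)\geq2$ and $e$ is an exit then some coloring of the terminals \textbf{forces $e$ red}, in the following sense: in every draining extension, some red terminal is joined in red to $e$ and to no other exit.
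\end{lemma}
\begin{proof}
We first derive (ii) for pieces with $m$ vertices from (i) for pieces with $m+1$ vertices. Attach to the free end of $e$ a new vertex with one terminal and one exit. The new piece $P^+$ has excess $h(P)+2\geq4$. Take a coloring of its terminals that has no draining extension. By symmetry, we may assume that the new terminal is blue. Suppose that the restriction of this coloring to $P$ does not force $e$ red. Then it has a draining extension in which every red terminal reaches an exit other than $e$. Making $e$ and the new exit blue, we drain $P^+$, a contradiction.

Now we prove (i) by induction on the number $m$ of vertices. Suppose first that every vertex with an exit also has a terminal. Color one terminal at each such vertex blue, and all the other terminals red. By \eqref{tb}, there is a red terminal. A red path from it to an exit would take up two edges at the vertex of that exit. The third edge there is a blue terminal, which then cannot reach an exit.

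Otherwise, apply the deletion step. A coloring that drains $P$ also drains the resulting pieces, so we are done by induction if one of them has excess at least $4$. In the remaining case there are two pieces of excess $2$. Each has at most $m-2$ vertices, so (ii) is available for them. Color their terminals so as to force $e_1$ red and, exchanging the colors, $e_2$ blue. In an extension that drains $P$, some red terminal can leave the first piece only through $e_1$. Since $e_2$ is blue, its path must continue through $\varepsilon$, so $\varepsilon$ is red. By symmetry, $\varepsilon$ is blue, a contradiction.
\end{proof}

\begin{theorem}\label{Size}
For $n\geq4$, the least number of vertices of degree $3$ in a subcubic $2$-routable graph with $n$ loose ends is $3n-6$.
\end{theorem}
\begin{proof}
Example \ref{TwoTrees} attains this number. Suppose that there is a graph with fewer vertices of degree $3$, and choose one, $\G$, with the fewest vertices in all. Clearly, $\G$ is connected. We use the criterion of Lemma \ref{NoRoot} throughout.

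No internal edge of $\G$ is a bridge. Indeed, if both sides of a bridge had at least two loose ends then we could put both colors on both sides, and the bridge would have to carry both. A side with no loose ends could be deleted together with the bridge. A side with one loose end could be deleted, with the bridge taking the place of that loose end. Both deletions preserve the criterion, contrary to minimality.

It follows that no vertex has two loose ends. It also follows that a vertex of degree less than $3$ would have two internal edges, and merging them into one would again give a smaller graph. So $\G$ is cubic. Its number of vertices $m$ has the same parity as $n$, hence $m\leq3n-8$.

Regard each connected proper set $U$ of vertices as a piece whose terminals are the loose ends of $\G$ at $U$ and whose exits are the edges of $\partial U$. There are at least two exits, since $\G$ has no bridges. For the same reason, removing a vertex that has a loose end leaves a connected set. Its excess is
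$$
3(n-1)-2-(m-1)=3n-m-4\geq4.
$$
So we can choose a minimal connected $U$ that has $h(U)\geq4$ and does not carry all the loose ends. By \eqref{tb} it has at least three terminals, and hence at least three vertices.

Suppose that every vertex of $U$ with an exit has a terminal. Each such vertex also has an edge inside $U$, so there are exactly $b\geq2$ of them. Color their terminals blue and all the other loose ends of $\G$ red. There is a red loose end at $U$, by \eqref{tb}, and another one outside of $U$. A red path between them takes up both internal edges at one of our $b$ vertices. This cuts off the blue loose end at that vertex from the other blue ones, a contradiction.

So the deletion step applies to $U$. By minimality, it yields two pieces $U_1,U_2$ of excess $2$. Color their terminals so as to force $e_1$ red and $e_2$ blue, and color the remaining loose ends arbitrarily. Both colors occur among the terminals of each $U_i$. Otherwise, coloring all edges of $U_i$ alike would drain it and join every terminal to at least two exits, which is incompatible with forcing.

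Now take an extension to $\G$ as in Lemma \ref{NoRoot}. Every terminal of either piece is joined in its color to a terminal of the other, so both pieces are drained. Hence $e_1$ is red, $e_2$ is blue, and some red terminal can leave $U_1$ only through $e_1$. Its path to a red terminal of $U_2$ must then continue through $\varepsilon$, so $\varepsilon$ is red. By symmetry, $\varepsilon$ is blue, a contradiction.
\end{proof}

\section{Two channels without choice}\label{two}

To make use of Theorem \ref{Routing} we need a model in which choice fails, but two channels account for every infinite set. Let $G$ be generic over $L$ for the forcing $\mathbb P$ that adds $\omega_1$ Cohen reals, and let $M$ be $L(\R)$ as computed in $L[G]$. This model of ZF was studied by Truss \cite{Truss}, see also \cite{RS}. We refer to \cite{JechST} for the standard facts about forcing used below.

Fix a countable ordinal $\beta$ and put $N=L[G\rest\beta]$, so that $N=L[r]$ for a real $r$. Let $C$ be the set of reals of $L[G]$ that are Cohen generic over $N$. For a finite binary string $p$, let $C_p$ consist of the members of $C$ that extend $p$.

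\begin{lemma}\label{Homog}
Suppose that a statement $\varphi(c_1,\dots,c_k)$ with parameters in $N$ holds in $L[G]$ for some mutually generic $c_i\in C$. Then there are finite initial segments $p_i$ of the $c_i$ such that it holds for all mutually generic $c_i'\in C_{p_i}$.
\end{lemma}
\begin{proof}
Any mutually generic tuple $\bar c$ lies in $L[G\rest\delta]$ for a countable $\delta>\beta$. This model is an extension of $N$ by a countable forcing, and so it is also an extension of $N[\bar c]$ by a countable forcing. The product of a countable forcing with $\mathbb P$ is equivalent to $\mathbb P$. Thus, $L[G]$ is a $\mathbb P$-extension of $N[\bar c]$. By the homogeneity of $\mathbb P$, the statement $\varphi(\bar c)$ holds in $L[G]$ if and only if $N[\bar c]$ satisfies ``$\mathbb P$ forces $\varphi(\bar c)$''. For the given tuple, this last statement is forced over $N$ by some initial segments $p_1,\dots,p_k$.
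\end{proof}

\begin{theorem}\label{TwoCh}
In $M$ the axiom of choice fails, and for every infinite set $\D$ there are channels $W_1,W_2$ with $\D=^*W_1\sqcup W_2$.
\end{theorem}
\begin{proof}
In $M$ there is a definable surjection $\Phi:\Ord\times\R\to M$. So any given element of $M$ is definable from $r$ and ordinals once $\beta$ is large enough. If that element were a well-ordering of $\R$ then the property of being the first member of $C$ would contradict Lemma \ref{Homog}. Hence AC fails in $M$.

Given $\D$, choose $\beta$ so that $\D$ and some $d_0\in\D$ are definable from $r$ and ordinals. For an ordinal $\g$ that codes a pair $(\xi,\zeta)$, define $f_\g:C\to\D$ by
$$
f_\g(c)=\Phi(\xi,\text{ the $\zeta$-th real of }L[r,c])
$$
when the right hand side is defined and belongs to $\D$, and by $f_\g(c)=d_0$ otherwise. Every real lies in $L[r,c]$ for some $c\in C$, because countably many coordinates of $G$ can be merged into one Cohen real. So, for some ordinal $\theta$, the ranges of the $f_\g$ with $\g<\theta$ cover $\D$.

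Let $\Lambda$ be the set of all $x\in\D$ such that some $f_\g$ with $\g<\theta$ is constantly $x$ on some $C_p$. It is well-orderable in $M$, since the pairs $(\g,p)$ are. Put
$$
\D_\g=f_\g[C]\setminus\Big(\Lambda\cup\bigcup_{\delta<\g}f_\delta[C]\Big),\qquad K=\{\g<\theta\mid\D_\g\neq\emptyset\}.
$$
The sets $\D_\g$ with $\g\in K$ partition $\D\setminus\Lambda$, so $\D\setminus\Lambda\leq^*\R\times K$. We will show that $\R\times K$ injects into $\D\setminus\Lambda$.

By Lemma \ref{Homog}, for each $\g\in K$ there is a string $p$ with $f_\g[C_p]\subseteq\D_\g$. Let $p_\g$ be the first one. We claim that $f_\g(c)\neq f_\g(c')$ whenever $c,c'\in C_{p_\g}$ are mutually generic. Otherwise, the lemma gives initial segments $q,q'$ of $c,c'$ such that $f_\g(a)=f_\g(a')$ for all mutually generic $a\in C_q$ and $a'\in C_{q'}$. For any $a_1,a_2\in C_q$, a finite modification of a late enough coordinate of $G$ gives an $a'\in C_{q'}$ that is generic over $N[a_1,a_2]$. Then $f_\g(a_1)=f_\g(a')=f_\g(a_2)$. So $f_\g$ is constant on $C_q$ and $f_\g(c)\in\Lambda$, a contradiction.

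The countable forcing of finite binary trees, ordered by end extension, adds a perfect tree any two branches of which are mutually Cohen generic over $N$. Such a tree exists in $L[G]$, and hence in $M$. Its set of branches $T$ is in bijection with $\R$. By the claim, the map $(c,\g)\mapsto f_\g(p_\g{}^\frown c)$ injects $T\times K$ into $\D\setminus\Lambda$. All these maps are defined inside $M$, so there
$$
\D=^*(\R\times K)\sqcup\Lambda.
$$
If $K=\emptyset$ then $\D$ is well-orderable, and we take $W_1=W_2=\D$. Otherwise $\R\times K$ absorbs a disjoint copy of $\omega$, and we take $W_1=\R\times K$ and $W_2=\Lambda\sqcup\omega$.
\end{proof}

\section{Irreducible relations}\label{irr}

At the other extreme, there can be domains on which no graph decomposes all relations unless it delivers every entry of the tuple separately to one factor.

\begin{theorem}\label{Irred}
There is a model of \textup{ZF} with an infinite set $\D$ and relations $H_n\subseteq\D^n$, $n\geq2$, such that $H_n$ is not a projoin of relations of lower arity and decomposes only over $n$-routable graphs.
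\end{theorem}
\begin{proof}
By a hypergraph we mean a set with a family of finite subsets of size at least $2$, called hyperedges. Let $\D$ be the Fra\"iss\'e limit of the finite hypergraphs \cite{Hod}. Isomorphisms between its finite induced subhypergraphs extend to automorphisms, and any finite hypergraph extending one of these subhypergraphs embeds into $\D$ over it. Let $H_n$ hold of the injective $n$-tuples that enumerate hyperedges.

Form the permutation model with the atoms $\D$, the automorphism group of $\D$, and finite supports. Its relations on $\D$ are those invariant under the pointwise stabilizer of some finite set. By the Jech--Sochor theorem \cite[Theorem 6.1]{JechAC}, any prescribed number of iterated power sets of $\D$ in this model can be reproduced in a model of ZF. So it suffices to prove our claims in the permutation model.

Suppose that $H_n$ decomposes over $\G$, and let a finite set $S$ support all the factors. Choose a tuple in $H_n$ disjoint from $S$ and an admissible labeling that extends it. Divide the edges with labels outside of $S$ into {\it strands}, the maximal connected sets of edges with a common label. Let $B$ consist of $S$ and the strands, and let $\pi:B\to\D$ fix $S$ and send each strand to its label. For a vertex $v$, let $B_v$ consist of $S$ and the strands that meet $v$. Then $\pi$ is injective on $B_v$.

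Let $J$ be the set of the $n$ distinct strands that contain the loose ends. Make $B$ into a hypergraph by taking as hyperedges the sets that $\pi$ maps bijectively onto hyperedges, with the single exception of $J$. Embed $B$ into $\D$ over $S$, and relabel each strand by its image. If no $B_v$ contains $J$ then $\pi$ is an embedding on each $B_v$. In that case the old and the new labels at $v$ differ by an automorphism that fixes $S$ pointwise, so the new labeling is admissible. This is impossible, because its loose ends do not form a hyperedge. Therefore, some vertex meets all the strands in $J$, and they provide $n$ edge-disjoint paths to it.

If $H_n$ were a projoin of relations of lower arity supported by $S$, we would take a tuple in $H_n$ disjoint from $S$, together with values of the bound variables that witness it. From the finite hypergraph induced on all these elements and $S$, delete the one hyperedge formed by the tuple, and embed the result into $\D$ over $S$. No factor involves all $n$ entries, so all the factors still hold. This is again a contradiction.
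\end{proof}

The thesis also has a familiar choice principle as a consequence. In particular, it fails in every model that has a sequence of pairs with no choice function, such as Russell's socks.

\begin{theorem}\label{Socks}
The reduction thesis implies that every well-ordered family of two-element sets has a choice function.
\end{theorem}
\begin{proof}
We may assume that the family is infinite and that its members are disjoint. Let $\D$ be the vector space over $\mathbb F_2$ generated by their elements and one more element $\epsilon$, subject to $a+a'=\epsilon$ for each pair $\{a,a'\}$ in the family. Any finitely many of these equations have a solution in $\mathbb F_2$ with $\epsilon=1$, so $\epsilon\neq0$. The quotient $V=\D/\{0,\epsilon\}$ has a basis indexed by the family, so it is well-orderable. Each $u\in V$ is a two-element subset of $\D$, and the given pairs are among these subsets. We will choose an element from each $u\in V$.

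Suppose that $x+y+z=0$ is a projoin of binaries $B_1,\dots,B_l$ on $\D$. We treat unaries as binaries with a dummy position, and close the list under converses. Call $u\in V$ {\it marked} when, for some $j$ and $v\in V$, the two elements of $u$ have different numbers of $B_j$-neighbors in $v$. Call $u,v$ {\it adjacent} when some $B_j\cap(u\times v)$ is a bijection.

Let $K$ be a connected component of $V$ with no marked members. For $u\in K$, each $B_j\cap(u\times v)$ is empty, or full, or a bijection, or of the form $u\times\{y\}$. In the third case $v\in K$. In the fourth case $v$ is marked, so $v\notin K$. It follows that exchanging the two elements of every $u\in K$ preserves all the $B_j$, and hence the relation $x+y+z=0$. This means that the indicator function of $K$ is linear. Any two non-zero linear functionals over $\mathbb F_2$ take the value $1$ at a common point, so there is at most one such $K$.

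If $K$ exists, choose an element of one of its members. In each of the other components take the first marked $u$, the first $(j,v)$ that marks it, and the element of $u$ with more $B_j$-neighbors in $v$. Finally, transport the chosen element to every other member of its component along the first path of bijections that leads there. Such paths are finite sequences from $V\times\{1,\dots,l\}$, so they are well-ordered.
\end{proof}

\section{Classification of bonds and the ternarity threshold}\label{class}

We can now determine the strength of decomposability over any given graph.

\begin{theorem}[\textbf{Classification}]\label{Class}
Let $\G$ be a bond graph with $n\geq2$ loose ends, and let $\mathrm U(\G)$ be the statement that every $n$-ary relation on every infinite domain decomposes over $\G$.

\noindent\textup{(i)} If $\G$ is not $1$-routable then $\mathrm U(\G)$ is refutable in \textup{ZF}.

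\noindent\textup{(ii)} If $\G$ is $1$-routable but not $2$-routable then $\mathrm U(\G)$ is equivalent to \textup{AC} over \textup{ZF}.

\noindent\textup{(iii)} If $\G$ is $2$-routable but not $n$-routable then $\mathrm U(\G)$ follows from \textup{AC}, does not imply \textup{AC}, and is not provable in \textup{ZF}.

\noindent\textup{(iv)} If $\G$ is $n$-routable then $\mathrm U(\G)$ is provable in \textup{ZF}.
\end{theorem}
\begin{proof}
(i) Splicing shows that $x_1=\dots=x_n$ on $\omega$ does not decompose over $\G$.

(ii) Under AC every infinite set is a channel, so Theorem \ref{Routing} with $k=1$ gives $\mathrm U(\G)$ for all $1$-routable $\G$. If AC fails then some set cannot be well-ordered, and Theorem \ref{Test} gives a relation that does not decompose over $\G$.

(iii) We have just seen that AC implies $\mathrm U(\G)$. By Theorems \ref{Routing} and \ref{TwoCh}, it holds in $M$, where AC fails. It fails in the model of Theorem \ref{Irred}.

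(iv) Fix edge-disjoint paths from the loose ends to one vertex. Let the factors say that consecutive edges of each path have equal labels, and let the factor at that vertex say, in addition, that the labels of the last edges satisfy the given relation.
\end{proof}

\begin{theorem}[\textbf{Ternarity threshold}]\label{Threshold}
Let $n\geq4$, and let $\mathrm T(n,m)$ be the statement that $\ter(R)\leq m$ for every $n$-ary relation $R$ on every infinite domain.

\noindent\textup{(i)} For $m<n-2$ it is refutable in \textup{ZF}.

\noindent\textup{(ii)} For $n-2\leq m\leq3n-7$ it is equivalent to \textup{AC} over \textup{ZF}.

\noindent\textup{(iii)} For finite $m\geq3n-6$ it follows from \textup{AC}, does not imply \textup{AC}, and is not provable in \textup{ZF}.
\end{theorem}
\begin{proof}
A connected subcubic graph with $n$ loose ends has at least $n-2$ vertices of degree $3$ \cite[Section 9]{Kosh24}, and a cubic tree has exactly that many. The first fact gives (i), by considering $x_1=\dots=x_n$ on $\omega$. The second one and Theorem \ref{Routing} show that AC implies $\mathrm T(n,n-2)$.

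If AC fails then $\ter(Q_n)\geq3n-6$ by Theorems \ref{Test} and \ref{Size}. This proves (ii).

In $M$, every $n$-ary relation on an infinite domain decomposes over the graph of Example \ref{TwoTrees}, so $\mathrm T(n,3n-6)$ holds there. In the model of Theorem \ref{Irred} we have $\ter(H_n)=\infty$, since an $n$-routable graph has a vertex of degree at least $n$. This proves (iii).
\end{proof}

\noindent Since $Q_n$ is non-degenerate, Koshkin's theorem that non-degenerate $n$-ary relations on infinite domains have ternarity $n-2$ is equivalent to AC for each $n\geq4$. We can also locate hypostatic abstraction itself, whose ternary case turns out to be exceptional.

\begin{corollary}
For $n\geq4$, the statement that every $n$-ary relation on every infinite domain has the form \eqref{HA} is equivalent to \textup{AC}. For $n=3$ it does not imply \textup{AC}, and is not provable in \textup{ZF}.
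\end{corollary}
\begin{proof}
Under AC we can let $t$ code the tuple. Conversely, replacing $t$ in \eqref{HA} by a tree of teridentities gives $\ter(R)\leq n-2$, so Theorem \ref{Threshold} applies when $n\geq4$.

For $n=3$, unprovability follows from Theorem \ref{Irred}. In $M$, take $\D=^*W_1\sqcup W_2$ and a surjection $f:W_1\sqcup W_2\to\D$. Every triple has two entries that come from the same channel. Three disjoint copies of $W_1^2\sqcup W_2^2$ are $\leq^*\D$, so we can let $t$ code two positions and two elements $w,w'$ of one channel. Let the factors for these positions say that the entries are $f(w)$ and $f(w')$, and let the remaining factor say that its entry completes them to a triple in $R$. Then \eqref{HA} holds.
\end{proof}

\section{Dedekind finite domains}\label{cohen}

The decompositions in $M$ still code tuples, by two elements instead of one. We now show that the thesis can hold when no fixed number of elements is enough for that.

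Cohen's first model is $L(A)$, where $A$ is the set of the reals added to $L$ by adjoining $\omega$ Cohen reals. The set $A$ is dense in $2^\omega$, and it is infinite and Dedekind finite in $L(A)$, so countable choice fails there. We use two classical properties of this model, see \cite{HL} and \cite[Chapter 5]{JechAC}.

\medskip
\noindent{\it Supports.} Every set is definable from $A$, ordinals and finitely many members of $A$. Every set injects into $[A]^{<\omega}\times\Ord$, where $[A]^{<\omega}$ is the set of finite subsets of $A$.

\smallskip
\noindent{\it Continuity.} Let $S\subset A$ be finite, and let $\varphi$ have as parameters only $A$, ordinals and members of $S$. If $\varphi(a_1,\dots,a_k)$ holds for distinct $a_i\in A\setminus S$ then, for some $l$, it holds for all distinct $b_i\in A\setminus S$ with $b_i\rest l=a_i\rest l$.
\medskip

\noindent By continuity, the values of a map $A^k\to A^{k+1}$ can involve only its arguments and the members of a fixed finite set. So $A^{k+1}\not\leq^*A^k$ for all $k$.

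\begin{theorem}\label{Cohen}
The reduction thesis holds in Cohen's first model. More precisely, for $n\geq3$ every $n$-ary relation on an infinite domain there is a projoin of unaries and binaries with $1+\binom n2$ bound variables.
\end{theorem}

\noindent The plan is as follows. Membership of a tuple in a relation is guaranteed by some ordinals, finitely many digits of the reals that occur in the tuple, and the equalities among those reals. One bound variable can hold the ordinals and the digits. The equalities are harder, because a binary predicate that compares two entries cannot consult this variable to learn which reals should coincide. We enforce them by placing an intermediary between each two entries.

\begin{proof}
Work in $L(A)$, and let $R\subseteq\D^n$. We may assume that $\D\subseteq[A]^{<\omega}\times\Ord$. Choose a finite $S\subset A$ from which, with $A$ and ordinals, $\D$ and $R$ are definable, and put $B=A\setminus S$. Absorbing subsets of $S$ into the ordinal coordinate, we may assume that the elements of $\D$ are pairs $x=(s(x),\a(x))$ with $s(x)\in[B]^{<\omega}$.

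The {\it $l$-sketch} of such a pair consists of $\a(x)$ and the list of the strings $a\rest l$ for $a\in s(x)$, in lexicographic order and with repetitions. For $x\in\D$, let $k(x)$ be the least $k$ such that the strings in the $k$-sketch of $x$ are distinct and every pair in $[B]^{<\omega}\times\Ord$ with this $k$-sketch belongs to $\D$. It exists by continuity. Any $x'$ with the same $k(x)$-sketch as $x$ lies in $\D$, and has $k(x')=k(x)$ and $|s(x')|=|s(x)|$.

Say that $x$ and $y$ {\it cohere at level $l$} when $a\rest l=b\rest l$ implies $a=b$ for all $a\in s(x)$ and $b\in s(y)$. They then cohere at all higher levels. Let $\Sep(x,y)$ be the binary relation on $\D$ saying that they cohere at the level
$$
l(x,y)=k(x)+k(y)+|s(x)|+|s(y)|+1.
$$

We claim that for all $x,y\in\D$ there is $w\in\D$ with
\begin{equation}\label{Inter}
\Sep(x,w),\qquad\Sep(w,y),\qquad s(x)\cap s(y)\subseteq s(w).
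\end{equation}
Put $k=k(x)$ and $q=|s(y)|$. Obtain $w$ from $x$ by replacing each $a\in s(x)\setminus s(y)$ with an $a'\in B$ such that $a'\rest k=a\rest k$, the next digits of $a'$ and $a$ differ, and $a'$ differs from every member of $s(y)$ within the first $k+q+1$ digits. This is possible since $2^q>q$ and $B$ is dense. Then $w\in\D$ and $k(w)=k$, and $x,w$ cohere at level $k+1$. The new members of $s(w)$ differ from all members of $s(y)$ by level $k+q+1$. The old ones belong to $s(y)$, whose members differ from each other by level $k(y)$. So $w,y$ cohere at level $l(w,y)$, and \eqref{Inter} holds.

A {\it configuration} is a family of elements $x_i$ ($1\leq i\leq n$) and $w_{ij}$ ($1\leq i<j\leq n$) of $\D$ that satisfy all $\Sep(x_i,w_{ij})$ and $\Sep(w_{ij},x_j)$. A {\it certificate} is a number $l$ with a list of $l$-sketches of elements of $\D$, one for each of these variables. It is {\it sound} when $(x_1,\dots,x_n)\in R$ for every configuration that has the listed sketches.

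We show that each tuple $(x_1,\dots,x_n)\in R$ extends to a configuration with a sound certificate. Choose $w_{ij}$ for $x_i,x_j$ by \eqref{Inter}. Take $l$ larger than all $l(x_i,w_{ij})$ and $l(w_{ij},x_j)$, so large that the distinct reals in the configuration have distinct restrictions to $l$. Take it also large enough for continuity, applied to $R(x_1,\dots,x_n)$ as a statement about the distinct reals in $\bigcup_is(x_i)$.

Let $x_i',w_{ij}'$ be any configuration with the same $l$-sketches. The corresponding values of $k$ and $|s|$ are the same, so $w'_{ij}$ coheres at level $l$ with both $x_i'$ and $x_j'$. For $a\in s(x_i)$, let $a^i$ be the member of $s(x_i')$ that begins with $a\rest l$. If $a\in s(x_i)\cap s(x_j)$ then $a\in s(w_{ij})$. So $s(w_{ij}')$ has a member that begins with $a\rest l$, and by coherence this member equals both $a^i$ and $a^j$. Thus, $a\mapsto a^i$ is a well-defined map on $\bigcup_is(x_i)$. It preserves the first $l$ digits, so it is injective, and it carries each $x_i$ to $x_i'$. By continuity, $(x_1',\dots,x_n')\in R$, and the certificate is sound.

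It remains to represent certificates by elements of $\D$. They form a well-orderable set of cardinality at most $\max(\omega,|\a[\D]|)$. If $\a[\D]$ is infinite then $\D$ maps onto this set. If it is finite then the sets $s(x)$, coded by reals, give a map of $\D$ onto an infinite $Y\subseteq2^\omega$. Such a $Y$ has a limit point, and the position of the first difference from that point takes infinitely many values on $Y$. So $\D$ maps onto $\omega$, and again onto the certificates.

Fix such a surjection. Let $P(t)$ say that the certificate of $t$ is sound. Let $P_i(t,x)$ and $P_{ij}(t,w)$ say that $x$ and $w$ have the sketches that this certificate lists for $x_i$ and $w_{ij}$. Then $R(x_1,\dots,x_n)$ is equivalent to
$$
\exists t\,\exists(w_{ij})\Big[P(t)\land\bigwedge_iP_i(t,x_i)\land\bigwedge_{i<j}\big(P_{ij}(t,w_{ij})\land\Sep(x_i,w_{ij})\land\Sep(w_{ij},x_j)\big)\Big],
$$
as required.
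\end{proof}

\section{Reduction of functions}\label{func}

Sierpi\'nski's theorem says that every operation on an infinite set is a composition of binary operations. Surjections are not enough for our method here, because a composition has to compute its intermediate values rather than guess them. However, the idea of two channels still works under stronger hypotheses.

\begin{theorem}\label{Sierp}
Assume choice for well-ordered families. Suppose there is a set $A$ such that every non-empty set is a surjective image of $A\times\eta$ for some ordinal $\eta$, and every surjective image of $A$ is either well-orderable or in bijection with $A$. Then, for $n\geq3$, every $n$-ary operation on every infinite set is a composition of binary operations.
\end{theorem}
\begin{proof}
Partition a surjective image of $A\times\eta$ according to the least ordinal coordinate of a preimage. For each part choose a well-ordering or a bijection with $A$. This shows that every set is in bijection with $(A\times\kappa)\sqcup\lambda$ for some ordinals $\kappa,\lambda$.

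Well-orderable infinite domains have pairing functions, so assume that $\D$ is not well-orderable. Then $A$ injects into $\D$. Write $\D^2$ in the above form, and put $\mu=\max(\omega,|\kappa|,|\lambda|)$. Then $\D^2$ injects into $A\times\mu$. Also $\mu$ injects into $\D^2$, where for $\mu=\omega$ we use countable choice. One of the two projections of its image has cardinality $\mu$, so $\mu$ injects into $\D$.

Therefore, there are binary operations $p,q$ on $\D$ such that $(p,q)$ is injective and $q$ takes values in an infinite well-orderable $\Lambda\subseteq\D$. Given $x_1,\dots,x_n$, put $u_1=x_1$ and $u_{i+1}=p(u_i,x_{i+1})$. Combine the values $q(u_i,x_{i+1})$ into one element $v$ by a binary operation that restricts to a pairing function on $\Lambda$. Both $u_n$ and $v$ are compositions of binary operations, and together they determine $x_1,\dots,x_n$. So every $n$-ary operation is a binary operation applied to $u_n$ and $v$.
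\end{proof}

\noindent A model of ZF with exactly these properties, in which $A$ cannot be well-ordered, is constructed in a recent preprint on the partition principle \cite[Section 1.2]{PP}. The partition in the first step of the proof is used there and in \cite{RS}. Granting that construction, Sierpi\'nski's theorem does not imply AC either. None of our other results depends on that preprint.

\section{Conclusions and open problems}

Peirce's thesis and its quantitative refinement have different foundations. The thesis needs some choice, but it survives on Dedekind finite domains whose powers all differ in size. The refinement is a form of the axiom of choice, and remains one until enough ternaries are allowed to route two colors. For $n\geq4$, giving up choice raises the best possible ternarity bound by at least $2n-4$, and in one model by exactly that much.

Our classification concerns bonds. In a general projoin a free variable can be shared by many factors, so the equalities in $Q_n$ can be checked directly, and different test relations would be needed.
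\begin{quote}{\bf Problem 1:} Classify all primitive positive formulas by the strength of the statement that they represent every relation on every infinite domain.\end{quote}
The formula of Theorem \ref{Cohen} gives a quadratic bound on ternarity in Cohen's model, while the bound in $M$ is linear.
\begin{quote}{\bf Problem 2:} Which finite values above $3n-6$ can the supremum of the ternarities of $n$-ary relations on infinite domains take in models of ZF? How fast does it grow in Cohen's model?\end{quote}
Finally, the proof of Theorem \ref{Socks} depends on the factors being binary, and does not apply when arbitrary ternaries are allowed.
\begin{quote}{\bf Problem 3:} If all relations on infinite domains have finite ternarity, does it follow in ZF that they are all projoins of unaries and binaries?\end{quote}

\end{document}
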